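\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\bA}{\mathbf A}
\newcommand{\one}{\mathbf 1}
\newcommand{\Vf}{V^{\mathrm{fb}}}
\newcommand{\mem}{\mathfrak m}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{The Price of Markovian Sensitivities\\ in a Stackelberg Mean Field Game}
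\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dayan{\i}kl{\i} and Lauri\`ere solve Stackelberg mean field games by penalizing the agents' terminal condition and learning the sensitivity of an agent's value as a function $z(t,X_t)$ of his current state. They prove convergence for Markovian policies and leave open the analysis for path-dependent terminal payments. We show that convergence to the principal's value fails in that setting. We study their benchmark with interaction through the mean, in continuous time and in the mean field limit, for strictly increasing concave $C^1$ utilities. As the penalty weight grows, the penalized value converges to the principal's value if and only if the agents are risk neutral or do not interact. When states revert to the population mean, we determine the loss as the horizon $T$ grows. The fraction of the value that is retained tends to one for utilities of power growth, and to an explicit constant below one for logarithmic growth. For utilities bounded above, the true value is of order $\sqrt T$ and the limit of the method is of order $\sqrt{\log T}$; we find both constants. In this last case, a fixed stable linear recurrent layer in $z$ changes only the constant. Giving $z$ the continuation value as an input removes the gap.
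\end{abstract}

\noindent{\small\textbf{AMS subject classifications.} 49N80, 91A65, 91B41, 60G15.}

\section{Introduction.}

A principal who pays a large population of agents cannot choose their effort. She can only choose how strongly each agent's pay reacts to his output. In continuous time this reaction is a process $Z$, the \emph{sensitivity} of the contract. A numerical method has to decide which variables $Z$ may depend on, and no amount of training makes up for a missing input.

The method of Dayan{\i}kl{\i} and Lauri\`ere \cite{DL} for Stackelberg mean field games (MFGs) runs the agent's value $Y$ forward in time, penalizes the error in its terminal condition, and learns $Z_t=z(t,X_t)$. When the principal's policy is Markovian, this is the natural form of $Z$, and \cite[Section 3]{DL} develops a convergence theory. In \cite[Section 4.2]{DL} the principal also makes a terminal payment $\xi$, computed by a recurrent network from the whole path of $X$, while $z$ keeps its inputs. This version reproduces explicit solutions in the experiments, and its analysis is left open in \cite[Remark 4.1]{DL}.

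In this paper we carry out that analysis for one of the benchmarks of \cite{DL}. The penalty ties the payment to $Y_T$, which is an additive functional of a Markov process. We determine when this restriction is harmless and, for long horizons, how much it costs.

\subsection{Literature review.}

\subsubsection{Contract theory and memory.}
Optimal dynamic contracts generally depend on the past \cite{Rogerson}, and the continuation value is the standard variable that records it \cite{Sannikov}. Deterministic sensitivities are optimal in some special models \cite{HM,AV}, including the risk neutral mean field example of \cite{EMP} on which the contract experiments of \cite{DL} are based. For separable utility and quadratic effort cost, Cvitani\'c, Wan and Zhang \cite{CWZ} reduce the principal's problem to a static optimization over a likelihood ratio. We use their reduction. Our construction for bounded utilities uses the idea of Mirrlees \cite{Mirrlees} of punishing rare Gaussian outcomes. In a static model with rich monitoring data, Frick, Iijima and Ishii \cite{FII} show that binary contracts can converge to the first best faster than linear ones.

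These works suggest that omitting $Y$ may be costly. They do not bound the loss over all nonlinear, time-dependent feedbacks $z(t,x)$, a class that is sometimes rich enough to lose nothing.

\subsubsection{Markovian controls.}
Under convexity conditions, feedbacks of the full state suffice in McKean--Vlasov control \cite{Lacker}. The full state here is $(X,Y)$, so this does not justify feedbacks of $X$ alone. The link between Markov changes of measure and additive functionals, which underlies our arguments, is studied in general in \cite{BL}.

\subsubsection{Numerical approaches.}
Other deep learning methods for a principal and a mean field of agents appear in \cite{ACDL,CCSJ}. The recent solver \cite{LXZ} for a single agent treats the continuation value as a state variable. Andersson, Andersson and Oosterlee \cite{AAO} observe numerically that minimizing a terminal mismatch can fail for coupled forward-backward equations. The obstruction studied here is different, since it persists when the terminal condition holds exactly. We know of no earlier lower bound on the error due to the inputs of $z$ in the method of \cite{DL}.

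\subsection{Contributions and paper structure.}

We make three contributions, all for the model of Section~\ref{sec:model}. First, at every fixed horizon, we give a necessary and sufficient condition for the penalized feedback value to converge to the principal's value (Theorem~\ref{thm:iff}).

Second, when states revert to the population mean at rate $\theta>0$, we find the long-horizon behavior of both values (Theorems~\ref{thm:log} and~\ref{thm:bounded}). For effort cost $k\alpha^2/2$ and the architecture of \cite{DL}, the results are as follows, with $\mu$ the explicit function in \eqref{eq:mu}.
\begin{center}
\begin{tabular}{lll}
\toprule
Utility as $x\to\infty$ & True value & Limit of the method\\
\midrule
$U(x)\sim Cx^r$, $0<r<1$ & $V$ & $\sim V$\\[1mm]
$U(x)\sim\gamma\log x$ & $V\sim\sqrt{\gamma T\log T/k}$ & $\sim V\sqrt{\gamma/(\gamma+k)}$\\[1mm]
$U(x)\to kM<\infty$ & $V\sim\mu(M)\sqrt T$ & $\sim 2M\sqrt{(\log T)/\theta}$\\
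\bottomrule
\end{tabular}
\end{center}
The theorems also cover feedbacks that read a fixed stable linear recurrent layer.

Third, in the setting of the last row, we compute the penalized value for a wide range of finite weights (Theorem~\ref{thm:weight}). The weight needed to approach the limit is $\exp(T^{1+o(1)})$.

Section~\ref{sec:model} presents and rewrites the model. Section~\ref{sec:main} states the results and proves the first. Section~\ref{sec:numerics} discusses their meaning for the algorithm, and Section~\ref{sec:conclusion} concludes. The remaining proofs are in Appendix~\ref{sec:app}.

\section{Model.}\label{sec:model}

\subsection{Preliminaries and notation.}

Let $W$ be a scalar Brownian motion on $[0,T]$ with its augmented filtration, and let $\EE$ be the corresponding expectation. Let $\mathcal H^2$ be the space of progressively measurable $Z$ with $\EE\int_0^TZ_t^2dt<\infty$. We write $\varphi$ and $\bar\Phi$ for the density and the upper tail of a standard Gaussian variable $N$. The mean of $N$ conditioned on its upper tail of mass $e^{-h}$ is
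\begin{equation}\label{eq:mu}
\mu(h)=e^h\varphi\big(\bar\Phi^{-1}(e^{-h})\big),\qquad h>0.
\end{equation}
It satisfies $\mu(h)\sim\sqrt{2h}$ as $h\to\infty$. In asymptotic arguments, constants $C$ do not depend on the horizon, the penalty weight or the control.

\subsection{The contract problem and its feedback approximation.}

We take the model of Experiment 2 in \cite[Section 5.1]{DL}, with a general utility as in \cite[Section 4.2]{DL}. Given $a,\beta\in\RR$ and $k>0$, the state of an agent with effort $\alpha$ solves
\begin{equation}\label{eq:X}
dX_t=(\alpha_t+aX_t+\beta\bar X_t)dt+dW_t,\qquad X_0=0,
\end{equation}
where $\bar X_t$ is the population mean, equal to $\EE X_t$ in equilibrium. The agent minimizes $\EE[\frac k2\int_0^T\alpha_t^2dt-U(\xi)]$ and has reservation cost $0$. The principal maximizes her \emph{profit} $\EE[X_T-\xi]$. The following assumption holds throughout.

\begin{assumption}\label{as:U}
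The function $U:\RR\to\RR$ is $C^1$, concave and strictly increasing, and $U(0)=0$. We put $M=\sup U/k\in(0,\infty]$.
\end{assumption}

With these normalizations, profit is measured against the contract that asks for no effort. As in the forward-backward system used in \cite{DL}, effort is $\alpha_t=-Z_t/k$, with no sign constraint, and
\begin{equation}\label{eq:Y}
dY_t=-\tfrac k2\alpha_t^2dt+Z_tdW_t,\qquad Y_0=y_0\le0 .
\end{equation}
The principal's value is
\[
V=\sup\big\{\EE[X_T-\xi]:\ Z\in\mathcal H^2,\ y_0\le0,\ \xi\in L^1,\ Y_T=-U(\xi)\big\}.
\]

We allow the feedback to read a linear recurrent layer of dimension $d\ge0$,
\[
dH_t=(AH_t+bX_t)dt,\qquad H_0=0\in\RR^d .
\]
The pair $(A,b)$ is fixed and controllable, which means that the vectors $A^jb$ span $\RR^d$. The architecture of \cite{DL} is the case $d=0$.

\begin{definition}
A \emph{feedback} is a control $Z_t=z(t,X_t,H_t)$, where $z$ is continuous and is Lipschitz in space uniformly in $t$, with an arbitrary constant. We denote by $\Vf$ the supremum defining $V$, restricted to feedbacks. For $\nu\ge1$, we define the penalized value
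\[
\Vf_\nu=\sup\big\{\EE[X_T-\xi]-\nu\,\EE|Y_T+U(\xi)|^2:\ Z\text{ a feedback},\ y_0\le0,\ \xi\in L^1\big\},
\]
and its decreasing limit $\Vf_\infty=\lim_{\nu\to\infty}\Vf_\nu$.
\end{definition}

Up to sign, $\Vf_\nu$ is the problem discretized in \cite[Section 4.2.1]{DL}, with an unrestricted payment in place of the recurrent network. Likewise, $\Vf$ is the problem discretized in \cite[Section 4.2.2]{DL}. We have $0\le\Vf\le\Vf_\infty\le\Vf_\nu$.

\subsection{Rewriting in terms of likelihood ratios.}

Put $B_t=W_t+\int_0^t\alpha_sds$ and $w(t)=e^{(a+\beta)(T-t)}$, and define
\[
G_t=\int_0^tw(s)dB_s,\qquad G=G_T,\qquad \ell_t=\int_0^t\alpha_sdB_s-\frac12\int_0^t\alpha_s^2ds .
\]
Equations \eqref{eq:X} and \eqref{eq:Y} give $\EE X_T=\EE G$ and $Y_t=y_0-k\ell_t$. Let $c(\ell)=U^{-1}(k\ell)$ for $\ell<M$ and $c(\ell)=\infty$ otherwise, and let
\[
c_\nu(\ell)=\inf_{\ell'}\big\{c(\ell')+\nu k^2(\ell-\ell')^2\big\}.
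\]
The Moreau envelopes $c_\nu$ are finite, convex and nondecreasing, and they increase to $c$. Put $c_0=c'(0)>0$ and $C_0=c_0^2/(2k^2)$. Using $c(\ell')\ge c_0\ell'$ and splitting the square into two halves, we get
\begin{equation}\label{eq:cnu}
c_\nu(\ell)\ge c_0\ell+\tfrac12\nu k^2(\ell-M)_+^2-C_0 .
\end{equation}
We optimize $\xi$ pointwise and take $y_0=0$, which is optimal by monotonicity. The profit of an effort is then $\EE[G-c(\ell_T)]$, and its penalized profit is $\EE[G-c_\nu(\ell_T)]$.

Let $e_1$ be the first basis vector of $\RR^{1+d}$, and set
\[
\bA=\begin{pmatrix}a&0\\ b&A\end{pmatrix},\qquad S_t=\int_0^te^{\bA(t-s)}e_1\,dB_s .
\]
The pair $(\bA,e_1)$ is controllable, and $(X_t,H_t)-S_t$ is deterministic and continuous. Hence the feedback efforts are exactly the processes $\alpha_t=\phi(t,S_t)$ with $\phi$ continuous and uniformly Lipschitz in space. To pass from $\phi$ to $z$, one solves for $S$, computes $\bar X$ and shifts $\phi$.

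We write $P$ and $E$ for the Wiener measure and its expectation, under which $B$ is a Brownian motion. A feedback has linear growth. By Girsanov's theorem and Bene\v s's criterion, the law of $B$ that it induces is $Q=e^{\ell_T}P$. For $r>0$ put
\[
f(r)=rc(\log r),\qquad f_\nu(r)=rc_\nu(\log r),
\]
with $f(0)=f_\nu(0)=0$. Let $f^*$ and $f_\nu^*$ be the conjugates over $r\ge0$. The function $\psi=c+c'$ is a continuous increasing bijection from $(-\infty,M)$ to $\RR$, and $f'(r)=\psi(\log r)$.

The next proposition adapts the solution of \cite{CWZ} to our model. It is proved in Appendix~\ref{app:value}.

\begin{proposition}\label{prop:value}
There is a unique $\eta\in\RR$ such that $D^*=\exp(\psi^{-1}(G-\eta))$ satisfies $ED^*=1$. Moreover:
\begin{enumerate}
\item[(i)] $V=\eta+Ef^*(G-\eta)=\max\{E[DG-f(D)]:0\le D\in L^2(P),\ ED=1\}$, and $D^*$ is a maximizer.
\item[(ii)] The penalized value over all $Z\in\mathcal H^2$ tends to $V$ as $\nu\to\infty$. In particular, $\Vf_\infty\le V$.
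\item[(iii)] $V$ is approached, with the terminal condition met exactly, by bounded efforts that can be written both as functions of $(t,G_t)$ and as functions of $(t,Y_t)$. These functions are continuous and uniformly Lipschitz in space.
\end{enumerate}
\end{proposition}

The contracts in (iii) are incentive compatible. Indeed, $B$ can be read from $X$ and $\bar X$, and an agent who is paid $c(\ell_T)$ and uses an effort $\alpha'$ has cost $\frac k2\EE\int_0^T|\alpha'_t-\alpha_t|^2dt$.

\section{Main theoretical results.}\label{sec:main}

\paragraph{Analysis at a fixed horizon.}

\begin{theorem}[Main result 1: Criterion for consistency]\label{thm:iff}
Suppose Assumption~\ref{as:U} holds, and fix $T>0$. If $U$ is linear, or $\beta=0$, or $a+\beta$ is an eigenvalue of $A$, then $\Vf=\Vf_\infty=V$. In every other case, $\Vf_\infty<V$. In particular, for $d=0$, we have $\Vf_\nu\to V$ if and only if $U$ is linear or $\beta=0$.
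\end{theorem}

\begin{proof}
\textbf{Step 1: Sufficiency.} If $U$ is linear, the profit is $\EE\int_0^T(w\alpha-\frac{c_0}2\alpha^2)dt$, and the deterministic effort $w/c_0$ is optimal. In the other two cases, $a+\beta$ is an eigenvalue of $\bA$. By controllability, a left eigenvector $v$ can be normalized so that $v\cdot e_1=1$. Then $G_t=w(t)\,v\cdot S_t$, so the efforts of Proposition~\ref{prop:value}(iii) are feedbacks. We conclude by part (ii).

\textbf{Step 2: Near-optimal likelihoods converge.} Suppose that $\Vf_\infty=V$. For each $n$, choose a feedback whose penalized profit at weight $n$ is at least $V-1/n$, and let $\ell^n$ be its terminal log-likelihood. The variables
\[
\Gamma_n=f_n^*(G-\eta)-e^{\ell^n}(G-\eta)+f_n(e^{\ell^n})
\]
are nonnegative. By Lemma~\ref{lem:fenchel} and dominated convergence,
\[
E\Gamma_n\le\eta+Ef_n^*(G-\eta)-V+1/n\longrightarrow0 .
\]
Along a subsequence, $\Gamma_n\to0$ almost surely. The same lemma then gives $\ell^n\to\chi(G)$ almost surely, where $\chi=\psi^{-1}(\cdot-\eta)$.

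\textbf{Step 3: Exchanging pasts.} Let $s=T/2$. Take two copies of the path on $[0,s]$ that share the value $S_s$ and are conditionally independent given it. Independently, take two independent copies of the increments on $[s,T]$. Joining past $i$ to future $j$ gives four Brownian paths $B^{ij}$. The variable $\ell^n$ is the sum of a function of the past and a function of $S_s$ and the future increments. Therefore
\[
\ell^n(B^{11})+\ell^n(B^{22})=\ell^n(B^{12})+\ell^n(B^{21}).
\]
Write $G(B^{ij})=u_i+v_j$, where $u_i$ is the value of $G_s$ on past $i$. In the limit,
\begin{equation}\label{eq:rect}
\chi(u_1+v_1)+\chi(u_2+v_2)=\chi(u_1+v_2)+\chi(u_2+v_1)\quad\text{a.s.}
\end{equation}

Assume that $a+\beta$ is not an eigenvalue of $\bA$. Then $G_s$ is not a linear function of $S_s$. Otherwise $e^{(a+\beta)t}=v\cdot e^{\bA t}e_1$ on an interval for some $v$, and applying the characteristic polynomial of $\bA$ in $d/dt$ gives a contradiction. Thus $(u_1,u_2,v_1,v_2)$ is a nondegenerate Gaussian vector. By continuity, \eqref{eq:rect} holds on all of $\RR^4$, so $\chi$ is affine.

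It follows that $M=\infty$ and that $c+c'$ is affine, so $c(\ell)=c_1\ell+c_2+c_3e^{-\ell}$. Convexity gives $c_3\ge0$, and monotonicity near $-\infty$ gives $c_3\le0$. Hence $U$ is linear.
\end{proof}

\paragraph{Long horizons and unbounded utilities.}
To measure the gap, we let $T\to\infty$ with all other data fixed.

\begin{assumption}\label{as:stable}
We have $\beta=-a=\theta>0$, and all eigenvalues of $A$ have negative real part.
\end{assumption}

The state then follows $dX_t=(\alpha_t+\theta(\bar X_t-X_t))dt+dW_t$, as in the systemic risk example of \cite{DL}. Effort raises the population mean permanently, while an agent's position relative to that mean forgets it at rate $\theta$.

\begin{theorem}[Main result 2: The logarithmic threshold]\label{thm:log}
Suppose Assumptions~\ref{as:U} and~\ref{as:stable} hold, and let $T\to\infty$.
\begin{enumerate}
\item[(i)] If $U(x)\sim Cx^r$ as $x\to\infty$, with $C>0$ and $0<r<1$, then $\Vf\sim\Vf_\infty\sim V$.
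\item[(ii)] If $U(x)\sim\gamma\log x$ as $x\to\infty$, with $\gamma>0$, then
\[
V\sim\sqrt{\frac{\gamma T\log T}{k}},\qquad \Vf\sim\Vf_\infty\sim\sqrt{\frac{\gamma}{\gamma+k}}\;V .
\]
\end{enumerate}
In both cases, a constant effort is asymptotically optimal among feedbacks.
\end{theorem}

The proof is in Appendix~\ref{app:log}. It shows that the quadratic variation of $\ell$ under a profitable feedback is very unlikely to be small. This forces a Gaussian upper tail on the promised utility, and the principal has to pay for that tail.

\paragraph{Long horizons and bounded utilities.}
We define the \emph{memory} of the architecture by
\[
\mem=2/\theta-2\tr A^{-1}\qquad(\mem=2/\theta\text{ if }d=0).
\]
By Lemma~\ref{lem:memory}, it is the limiting variance of $E[B_t\mid S_t]$.

\begin{theorem}[Main result 3: From $\sqrt T$ to $\sqrt{\log T}$]\label{thm:bounded}
Suppose Assumptions~\ref{as:U} and~\ref{as:stable} hold and $M<\infty$. As $T\to\infty$,
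\[
V\sim\mu(M)\sqrt T,\qquad \Vf\sim\Vf_\infty\sim M\sqrt{2\mem\log T}.
\]
The second equivalent also holds for $\Vf_{\nu(T)}$ if $\log\nu(T)/(T\log T)\to\infty$.
\end{theorem}

For example, let $U(x)=1-e^{-x}$, $k=\theta=1$ and $d=0$. Then $V\sim\mu(1)\sqrt T$ with $\mu(1)\approx1.02$, whereas $\Vf_\infty\sim2\sqrt{\log T}$.

The proof is in Appendix~\ref{app:bounded}. For the upper bound, we first show that a nearly feasible feedback acts like conditioning on the absence of ``alarms'', each triggered by a short piece of the trajectory. We then prove a sharp bound on the shift that such a conditioning can produce.

\paragraph{Finite penalty weights.}

\begin{theorem}[Main result 4: Dependence on the weight]\label{thm:weight}
Under the assumptions of Theorem~\ref{thm:bounded}, let $\nu=\nu(T)\ge T$. If $\log\nu=o(\sqrt T)$, then
\[
\Vf_\nu=(1+o(1))\,M\sqrt{\frac{T}{2\log\nu-\log T}}\qquad\text{as }T\to\infty .
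\]
The inequality ``$\ge$'' holds under the weaker condition $\log\nu=o(T)$.
\end{theorem}

The proof is in Appendix~\ref{app:weight}.

\begin{remark}
Since $\Vf_\nu$ decreases in $\nu$, the theorem has two consequences. First, $\Vf_\nu/V=O((\log T)^{-1/2})$ uniformly in $\nu\ge T$, so the failure already occurs at moderate weights. Second, taking $\log\nu=\varepsilon T/\log T$ with $\varepsilon$ small shows that $\Vf_\nu=O(\Vf_\infty)$ requires $\log\nu\ge T/(C\log T)$. Together with Theorem~\ref{thm:bounded}, this places the weight needed to approach the limit at $\exp(T^{1+o(1)})$.
\end{remark}

\section{Implications for the numerical approach.}\label{sec:numerics}

The contract experiments of \cite{DL} all use $U(\xi)=\xi$ and have deterministic optimal efforts, so they cannot reveal the gap. Experiment 2 has $\beta=0.25$. By Theorem~\ref{thm:iff}, replacing its utility by any nonlinear one that satisfies Assumption~\ref{as:U} creates a gap.

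Our upper bounds cover all feedbacks and all payments. Wider or deeper networks for $z$ with Lipschitz activations therefore do not help, and neither does a richer network for $\xi$. The order of limits does not help either. If a cap on the Lipschitz constant and the weight $\nu$ tend to infinity together, every limit point of the values lies in $[\Vf,\Vf_\infty]$.

In this model there are two simple repairs. One can give $z$ the input $Y_t$, which the algorithm already simulates; Proposition~\ref{prop:value}(ii)--(iii) then gives convergence to $V$. Alternatively, one can add a single recurrent unit with $A=a+\beta$. Under Assumption~\ref{as:stable}, this unit is a pure integrator, and so it is not stable.

Our results concern optimal values in continuous time and in the mean field limit. We do not analyze the particle approximation, the time discretization or the training. We also do not contradict the theorems of \cite[Section 3]{DL}, in which there is no path-dependent payment.

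\section{Conclusion.}\label{sec:conclusion}

We have shown that the convergence theory of \cite{DL} cannot be extended to path-dependent payments while $z$ depends only on time and the current state. In the benchmark studied here, a gap appears exactly when risk aversion and interaction are both present. With mean reversion and bounded utility, the fraction of the value that remains is of order $\sqrt{(\log T)/T}$. It remains open to prove convergence of the repaired method in general models, and to determine the loss for unbounded utilities that grow more slowly than the logarithm.

\appendix
\section{Auxiliary Proofs}\label{sec:app}

\subsection{The principal's value}\label{app:value}

\begin{lemma}\label{lem:fenchel}
We have $0\le f^*(y)\le f^*_\nu(y)\le Ce^{y/c_0}$ and $f_\nu^*\downarrow f^*$. If $\nu_n\to\infty$, $r_n\ge0$ and $\liminf_n(r_ny-f_{\nu_n}(r_n))\ge f^*(y)$, then $r_n\to\exp(\psi^{-1}(y))$.
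\end{lemma}

\begin{proof}
The functions $f_\nu$ are continuous on $[0,\infty)$ and increase to $f$. By \eqref{eq:cnu}, $f_\nu(r)\ge c_0r\log r-C_0r$. This gives the stated bounds and shows that $(r_n)$ is bounded. Along a subsequence with $r_n\to r$,
\[
\limsup_n\big(r_ny-f_{\nu_n}(r_n)\big)\le\inf_\nu\big(ry-f_\nu(r)\big)=ry-f(r)\le f^*(y).
\]
So equality holds, and $r$ is the unique maximizer $\exp(\psi^{-1}(y))$. Choosing $r_n$ to maximize $ry-f_{\nu_n}(r)$ gives $f_\nu^*\downarrow f^*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:value}]
Since $\psi(\ell)\ge c_0\ell$, the variable $\exp(\psi^{-1}(G-\eta))$ has all moments. Its mean is continuous and strictly decreasing in $\eta$, with limits $e^M$ and $0$. This defines $\eta$. By Fenchel's inequality, $v:=\eta+Ef^*(G-\eta)$ is the maximum in (i), and it is attained at $D^*$.

\textbf{Step 1: Upper bound.} Let $Z\in\mathcal H^2$. For every continuous $F\ge0$ we have $\EE[e^{-\ell_T}F(G)]\le EF(G)$. To see this, set the effort to zero once $\int_0^t\alpha_s^2ds$ reaches $n$, apply Girsanov's theorem, and use Fatou's lemma. Since
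\[
G-c_\nu(\ell_T)\le\eta+e^{-\ell_T}f_\nu^*(G-\eta),
\]
the penalized profit is at most $\eta+Ef_\nu^*(G-\eta)$. This tends to $v$ by Lemma~\ref{lem:fenchel}. In particular, $V\le v$.

\textbf{Step 2: Approximation.} The density $D^*$ is a strictly increasing function of $G$. Clip it to compact intervals that contain $1$ and exhaust $(0,e^M)$, chosen so that the mean remains $1$. The values of $f$ at the clipped densities lie between $-c_0/e$ and $f(D^*)_+$. So the objective in (i) converges to $v$.

Next, convolve a clipped function with a narrow logistic density and renormalize. The derivative of a logistic density is bounded in absolute value by a multiple of the density. We therefore obtain a smooth $F$ with values in a compact subset of $(0,e^M)$ such that
\[
EF(G)=1,\qquad 0<F'\le C_F,\qquad |F''|\le C_FF',
\]
and whose objective is arbitrarily close to $v$.

The function $F(t,x)=E[F(G)\mid G_t=x]$ satisfies the same bounds in $x$. The effort $\alpha_t=w(t)\partial_x\log F(t,G_t)$ is bounded and Lipschitz in $G_t$, and It\^o's formula gives $\ell_t=\log F(t,G_t)$. Its profit is $E[F(G)G-f(F(G))]$. Thus $V=v$, which proves (i) and (ii).

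Finally, $x\mapsto\log F(t,x)$ is an increasing bijection onto a bounded open interval that does not depend on $t$. As a function of $\ell_t=-Y_t/k$, the effort has the bounded derivative $w(F_{xx}/F_x-F_x/F)$ and vanishes at the ends of that interval. Extending it by zero proves (iii).
\end{proof}

\subsection{Mixing estimates}

Assumption~\ref{as:stable} holds in the rest of the appendix, so $G=B_T$. For any effort, we put
\[
g=\EE\int_0^T\alpha_tdt,\qquad h=\EE\ell_T=\frac12\EE\int_0^T\alpha_t^2dt .
\]
Then $g=\EE X_T$ and $g\le\sqrt{2Th}$. For a feedback, $h$ is the relative entropy of $Q$ with respect to $P$. Norms and covariances are taken under $P$.

We use Nelson's hypercontractivity theorem in the following form \cite[Chapters 4 and 5]{Janson}. Let $K_1,K_2$ be closed subspaces of a Gaussian Hilbert space. The conditional expectation from $L^2(\sigma(K_1))$ to $L^2(\sigma(K_2))$ is the second quantization $\Gamma(\Pi)$ of the orthogonal projection $\Pi:K_1\to K_2$. For $q\ge2$, the operator $\Gamma(L)$ is a contraction from $L^2$ to $L^q$ whenever $\|L\|\le(q-1)^{-1/2}$.

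Let $\cF_s=\sigma(B_u:u\le s)$ and $\cR_t=\sigma(S_t,\ B_u-B_t:u\ge t)$.

\begin{lemma}\label{lem:mix}
There are $C_1,\omega>0$, independent of $T$, such that the following holds with $\rho(r)=\min(1,C_1e^{-\omega r})$. Let $s\le t$ and $q\ge2$ satisfy $\rho(t-s)\sqrt{q-1}\le1$. Let $F\in L^2$ be measurable with respect to one of $\cF_s$ and $\cR_t$, and let $\cG$ be the other. Then
\[
\|E[F\mid\cG]\|_q\le\|F\|_2,\qquad \|E[F\mid\cG]-EF\|_q\le\rho(t-s)\sqrt{q-1}\,\|F\|_2 .
\]
The same holds if the two $\sigma$-fields are enlarged by disjoint subfamilies of an i.i.d.\ Gaussian family independent of $B$.
\end{lemma}

\begin{proof}
An element of the Gaussian space generating $\cR_t$ is $v\cdot S_t$ plus a term orthogonal to $S_t$ and to the past. Its projection on the past has variance
\[
\int_{t-s}^t(v\cdot e^{\bA u}e_1)^2du\le Ce^{-2\omega(t-s)}|v|^2 .
\]
If $t\ge1$, controllability gives $\Var(v\cdot S_t)\ge|v|^2/C$. Taking also $C_1\ge e^\omega$, we get $\|\Pi\|\le\rho(t-s)$ in all cases. The projection in the other direction is the adjoint, so it has the same norm. Nelson's theorem gives the first bound.

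For the second, put $r=\rho(t-s)\sqrt{q-1}$ and write $\Gamma(\Pi)=\Gamma(\Pi/r)\Gamma(rI)$. The operator $\Gamma(rI)$ has norm at most $r$ on centered elements of $L^2$.
\end{proof}

\begin{lemma}\label{lem:memory}
As $t\to\infty$, we have $\mem(t):=\Var(E[B_t\mid S_t])\to\mem$.
\end{lemma}

\begin{proof}
The vector $\Cov(S_t,B_t)$ tends to $-\bA^{-1}e_1$. The covariance matrix of $S_t$ tends to the positive definite solution $\Sigma$ of $\bA\Sigma+\Sigma\bA^\top=-e_1e_1^\top$. Hence $\mem(t)$ tends to
\[
\tr\big(\Sigma^{-1}\bA^{-1}e_1e_1^\top\bA^{-\top}\big)=-\tr\bA^{-\top}-\tr(\Sigma^{-1}\bA^{-1}\Sigma)=-2\tr\bA^{-1}=\mem .\qedhere
\]
\end{proof}

\begin{lemma}[Gaussian tails are unavoidable]\label{lem:gauss}
For each $\varepsilon\in(0,1)$ there is $\delta>0$, independent of $T$, with the following property. Let a feedback satisfy $g>0$ and $h\le\delta g$, and let $0<\sigma\le(1-\varepsilon)g/\sqrt T$. Then, for every convex nondecreasing $\Psi:\RR\to[0,\infty)$ and every $x\in\RR$,
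\[
E_Q\Psi(\ell_T)\ge e^x\Psi(x)\Big[\bar\Phi\Big(\frac x\sigma+\frac\sigma2\Big)-e^{-\delta g^2/h}\Big].
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: An exponential moment bound.} Fix $r$ with $\rho(r)\le1/\sqrt3$, and put $p=4r$. Take times $s_1<\dots<s_n$ with spacing $r$, and bounded nonnegative functions $F_j$ of $S_{s_j}$. By the Markov property, $\Pi_j=E[\prod_{i\ge j}F_i\mid\cF_{s_j}]$ is a function of $S_{s_j}$, and $\Pi_j=F_jE[\Pi_{j+1}\mid\cF_{s_j}]$. H\"older's inequality and Lemma~\ref{lem:mix} with $q=4$ give $\|\Pi_j\|_2\le\|F_j\|_4\|\Pi_{j+1}\|_2$. Hence $E\prod_jF_j\le\prod_j\|F_j\|_4$.

Now let $\Xi=\int_0^T\pi_tdt$, where $\pi_t\in[0,1]$ is a measurable function of $(t,S_t)$. For $s\in\RR$ and $u\in[0,r)$, take $F_j=\exp(sr\pi_{u+jr})$, over the $j\ge0$ with $u+jr\le T$. Then $\log\|F_j\|_4\le\frac14(e^{ps}-1)E\pi_{u+jr}$. We average over $u$ and use the convexity of $F\mapsto\log Ee^F$ to obtain
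\begin{equation}\label{eq:chernoff}
\log Ee^{s\Xi}\le\frac{e^{ps}-1}{p}\,E\Xi .
\end{equation}

\textbf{Step 2: The quadratic variation.} It suffices to prove the lemma with $5\varepsilon$ in place of $\varepsilon$. Put
\[
R=\frac{h}{2\varepsilon g},\qquad m=\frac gR=\frac{2\varepsilon g^2}{h},\qquad \pi_t=\min(|\alpha_t|/R,1).
\]
Since $(|\alpha|-R)_+\le\alpha^2/(4R)$, we have $E_Q\Xi\ge(1-\varepsilon)m$.

Fix $s>0$ such that $e^{ps}-1\le(1+\varepsilon)ps$ and $1-e^{-ps}\ge(1-\varepsilon)ps$, and let $\delta=\min(1,2s\varepsilon^2)$. Then $h\le\delta g$ implies $h\le s\varepsilon m$. The entropy inequality $sE_Q\Xi\le h+\log Ee^{s\Xi}$ and \eqref{eq:chernoff} give $E\Xi\ge(1-3\varepsilon)m$. Applying \eqref{eq:chernoff} at $-s$, we get
\[
P\big(\Xi\le(1-5\varepsilon)m\big)\le e^{-s\varepsilon m}\le e^{-\delta g^2/h}.
\]
Outside this event, $\int_0^T|\alpha_t|dt\ge(1-5\varepsilon)g$, and therefore $\int_0^T\alpha_t^2dt\ge\sigma^2$.

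\textbf{Step 3: Time change.} Let $\tau$ be the first time at which $\int_0^t\alpha_u^2du=\sigma^2$, capped at $T$. By the Dambis--Dubins--Schwarz theorem, on an extension of the space, $\ell_\tau=\sigma N-\sigma^2/2$ whenever this level is reached. So $P(\ell_\tau\ge x)$ is at least the bracket in the statement. Under $Q$, the process $\ell$ is a submartingale. Jensen's inequality gives
\[
E_Q\Psi(\ell_T)\ge E_Q\Psi(\ell_\tau)=E[e^{\ell_\tau}\Psi(\ell_\tau)]\ge e^x\Psi(x)P(\ell_\tau\ge x).\qedhere
\]
\end{proof}

\subsection{Unbounded utilities}\label{app:log}

We begin with three general bounds:
\begin{align}
V&\le\sup_{h\ge0}\big\{\sqrt{2Th}-c(h)\big\},\label{eq:jensen}\\
V&\ge\mu(h)\sqrt T-c(h)\qquad(0<h<M),\label{eq:step}\\
\Vf&\ge\sigma\sqrt T-Ec(\sigma^2/2+\sigma N)\qquad(\sigma>0).\label{eq:const}
\end{align}
The first is Jensen's inequality. The second is Proposition~\ref{prop:value}(i), with $D=e^h$ on the upper tail of $B_T$ of mass $e^{-h}$ and $D=0$ elsewhere. The third comes from the constant effort $\sigma/\sqrt T$. It also holds with $(\Vf_\nu,c_\nu)$ in place of $(\Vf,c)$.

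\begin{proof}[Proof of Theorem~\ref{thm:log}]
\textbf{Step 1: Power growth.} Here $c(\ell)\sim C'\ell^{1/r}$ as $\ell\to\infty$, and $|c(\ell)|\le C(1+|\ell|^{1/r})$. The maximizer $h_T$ in \eqref{eq:jensen} satisfies $h_Tc'(h_T)=\frac12\sqrt{2Th_T}$, so it tends to infinity. Since $c(h)\le hc'(h)$, the maximum is at least $c(h_T)$. Dominated convergence gives $Ec(h_T+\sqrt{2h_T}N)\sim c(h_T)$. So \eqref{eq:const} with $\sigma^2=2h_T$ matches \eqref{eq:jensen} up to a factor $1+o(1)$. This proves (i).

\textbf{Step 2: The true value in (ii).} Put $\lambda=k/\gamma$, so that $\log c(\ell)\sim\lambda\ell$. In \eqref{eq:jensen}, the condition $c(h)\le\sqrt{2Th}$ forces $h\le(1+o(1))\log T/(2\lambda)$. In \eqref{eq:step}, the choice $h=(1-\varepsilon)\log T/(2\lambda)$ gives $c(h)=o(\sqrt T)$. Hence $V\sim\sqrt{T\log T/\lambda}$.

\textbf{Step 3: Lower bound for feedbacks.} Put $\sigma_*^2=\log T/(\lambda(1+\lambda))$. For $\lambda'>\lambda$, we have $c(\ell)\le Ce^{\lambda'\ell}$, so
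\[
Ec(\sigma^2/2+\sigma N)\le Ce^{\lambda'(1+\lambda')\sigma^2/2}.
\]
This is $o(\sqrt T)$ if $\sigma=(1-\varepsilon)\sigma_*$ and $\lambda'$ is close to $\lambda$. Thus $\Vf\ge(1-o(1))\sigma_*\sqrt T$.

\textbf{Step 4: Upper bound for feedbacks.} For each $T$, use Dini's theorem to choose $\nu$ with $c_\nu\ge c-1$ on $[0,T]$. Suppose that, along a sequence $T\to\infty$, some feedback has penalized profit at least $(1+2\varepsilon)\sigma_*\sqrt T$. Then
\begin{equation}\label{eq:chain}
c_0h-C_0\le c_\nu(h)\le E_Qc_\nu(\ell_T)\le g\le\sqrt{2Th}.
\end{equation}
This gives $h\le CT$, then $c(h\wedge T)\le CT$, and hence $h\le C\log T$. We also have $g\ge(1+2\varepsilon)\sigma_*\sqrt T-C_0$. Thus $h/g\to0$ and $g^2/h\ge T/C$.

Apply Lemma~\ref{lem:gauss} with $\sigma=(1+\varepsilon)\sigma_*$, $\Psi=(c_\nu)_+$ and $x=(\lambda+\frac12)\sigma^2$. The term $e^{-\delta g^2/h}$ is negligible, and we get
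\[
E_Q\,c_\nu(\ell_T)_+\ge\exp\Big(\big[(1+\lambda)(\lambda+\tfrac12)-\tfrac12(1+\lambda)^2+o(1)\big]\sigma^2\Big)=T^{(1+\varepsilon)^2/2+o(1)}.
\]
By \eqref{eq:cnu}, $E_Q\,c_\nu(\ell_T)_-\le c_0E[e^{\ell_T}(\ell_T)_-]+C_0\le C$. This contradicts \eqref{eq:chain}, whose right side is $O(\sqrt{T\log T})$. Hence $\Vf_\infty\le(1+o(1))\sigma_*\sqrt T$. Finally, $\sigma_*\sqrt T/V\to(1+\lambda)^{-1/2}$, which proves (ii).
\end{proof}

\subsection{Bounded utilities}\label{app:bounded}

Let $M<\infty$ and $\nu\ge T\ge1$. By \eqref{eq:cnu}, the penalized profit of a feedback is at most $g+C_0$. If that profit is nonnegative, then
\[
\tfrac12\nu k^2E_Q(\ell_T-M)_+^2\le\sqrt{2Th}+C_0 .
\]
By Jensen's inequality, $(h-M)_+^2\le E_Q(\ell_T-M)_+^2$. So every feedback with nonnegative penalized profit satisfies
\begin{equation}\label{eq:apriori}
h\le C,\qquad E_Q(\ell_T-M)_+^2\le C\sqrt T/\nu .
\end{equation}

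\subsubsection{Conditioning on the absence of alarms}

Fix $\delta\in(0,1)$, and put $n=\lceil T/\delta\rceil$ and $t_j=jT/n$. Define
\[
\cG_j=\sigma\big(S_{t_{j-1}},\ B_u-B_{t_{j-1}}:t_{j-1}\le u\le t_j\big).
\]
Let $\Theta_1,\dots,\Theta_n$ be i.i.d.\ standard Gaussian variables independent of $B$. We call events $\cA_j\in\cG_j\vee\sigma(\Theta_j)$, $1\le j\le n$, \emph{alarms}. Let $\cN$ be the event that no alarm occurs.

\begin{proposition}\label{prop:alarm}
Fix $K>0$. As $T\to\infty$, uniformly over alarms with $P(\cN)\ge e^{-K}$,
\[
E[B_T\mid\cN]\le(K+o(1))\sqrt{2(\mem+2\delta)\log T}.
\]
\end{proposition}

\begin{proof}
Constants may depend on $K$ and $\delta$. Put $q=\log n$, $L_0=\lceil(\log\log n)^2\rceil$ and $\varrho=e^{-\omega\delta/2}$, so that $\varrho^{L_0}\sqrt q\to0$. Let
\[
\cP_j=\cF_{t_j}\vee\sigma(\Theta_1,\dots,\Theta_j),\qquad \cR'_i=\cR_{t_{i-1}}\vee\sigma(\Theta_i,\dots,\Theta_n).
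\]
Suppose that $j<i$, that one of $F,F'$ is $\cP_j$-measurable, and that the other is $\cR_i'$-measurable. Lemma~\ref{lem:mix} and H\"older's inequality give
\begin{align}
|\Cov(F,F')|&\le C\varrho^{i-j}\|F\|_2\|F'\|_2,\label{eq:covA}\\
|\Cov(F,F')|&\le C\varrho^{i-j}\sqrt q\,\|F\|_2\,P(\mathcal E)^{1-1/q}\quad\text{if }F'=\one_{\mathcal E},\ i-j\ge L_0.\label{eq:covB}
\end{align}
For disjoint events $\mathcal E_1,\dots,\mathcal E_n$, we also have
\begin{equation}\label{eq:disjoint}
\textstyle\sum_iP(\mathcal E_i)^{1-1/q}\le n^{1/q}=e .
\end{equation}

\textbf{Step 1: The number of alarms.} By \eqref{eq:covA}, $\Var(\sum_j\one_{\cA_j})\le C\sum_jP(\cA_j)$. Chebyshev's inequality gives $P(\cN)\sum_jP(\cA_j)\le C$, so
\begin{equation}\label{eq:intensity}
\textstyle\sum_jP(\cA_j)\le C .
\end{equation}
Let $\tau$ and $\tau'$ be the indices of the first and last alarms, with $\tau=\tau'=\infty$ on $\cN$. By the pigeonhole principle, there is $L\in\{L_0,2L_0,\dots,L_0^2\}$ such that
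\begin{equation}\label{eq:pigeon}
P(\tau<\infty,\ L-L_0\le\tau'-\tau<L)\le1/L_0 .
\end{equation}
Let $\cC=\{\tau<\infty,\ \tau'-\tau<L\}$ be the event that the alarms form a single cluster.

\textbf{Step 2: Only single clusters contribute.} Put $\Delta_j=B_{t_j}-B_{t_{j-1}}$ and $F_j=\Delta_j\one_{\{\tau\ge j\}}$. Then $F_j$ is centered and $\cP_j$-measurable, and $\|F_j\|_2\le1$. Therefore
\[
E[B_T\one_\cN]=\sum_jE[F_j\one_\cN]=-\sum_{1\le j\le i\le n}E[F_j\one_{\{\tau'=i\}}].
\]
Since $\{\tau'=i\}\in\cR_i'$, the terms with $i-j\ge L$ sum to $o(1)$ by \eqref{eq:covB} and \eqref{eq:disjoint}. The remaining terms collect the increments $\Delta_j$ with $\tau'-L<j\le\tau$. Put $I_{j,r}=B_{t_j}-B_{t_{(j-r)_+}}$. On $\cC$, put $r^*=L-(\tau'-\tau)$, which lies in $[1,L]$. We obtain
\[
E[B_T\one_\cN]=-E[\one_\cC I_{\tau,r^*}]+o(1).
\]

\textbf{Step 3: Projection on what the first alarm observes.} Let $J_{j,r}=E[I_{j,r}\mid\cG_j]$ and $J_j=E[B_{t_j}\mid\cG_j]$. For $r\le L$, the Gaussian residual $I_{j,r}-J_{j,r}$ is independent of $\cA_j$ and has variance at most $L$. By \eqref{eq:intensity},
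\[
E\big[\one_\cC|I_{\tau,r^*}-J_{\tau,r^*}|\big]\le\sum_j\sum_{r=1}^LP(\cA_j)\sqrt L\le CL^{3/2}.
\]
Next, $J_j-J_{j,r}=\sum_{l\le j-r}E[\Delta_l\mid\cG_j]$ is a centered Gaussian variable. Since $\cG_j\subset\cR_j'$, its standard deviation is at most $C\varrho^r$ by \eqref{eq:covA}. Hence the maximum of $\varrho^{-r}|J_j-J_{j,r}|$ over $j\le n$ and $1\le r\le L$ has $L^2$ norm at most $C\sqrt{\log n}$. On $\cC$ we have $r^*>L_0$, except on the event in \eqref{eq:pigeon}. The Cauchy--Schwarz inequality gives
\[
E\big[\one_\cC|J_\tau-J_{\tau,r^*}|\big]\le C\sqrt{\log n}\,\big(\varrho^{L_0}+L_0^{-1/2}\big).
\]
Every fixed power of $L$ is $o(\sqrt{\log n})$. Consequently,
\[
E[B_T\one_\cN]\le E[\one_\cC|J_\tau|]+o(\sqrt{\log n}).
\]

\textbf{Step 4: The size of $J_\tau$.} We have $\Var J_j\le\delta+\mem(t_{j-1})\le C$. Call $j$ \emph{good} if $j>L$ and $\sum_{j\le i<j+L}P(\cA_i)\le1/L$, where $\cA_i=\emptyset$ for $i>n$. By \eqref{eq:intensity}, at most $CL^2$ indices are not good. They contribute at most $CL^2$ to $E[\one_\cC|J_\tau|]$.

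For good $j$ and large $T$, Lemma~\ref{lem:memory} gives $\Var J_j\le\mem+2\delta$. Put $R=\sqrt{2(\mem+2\delta)\log n}$. The Gaussian tail bound gives $\sum_{j\text{ good}}E(|J_j|-R)_+\le C$. Thus
\begin{equation}\label{eq:almost}
E[B_T\one_\cN]\le R\sum_{j\text{ good}}P(\{\tau=j\}\cap\cC)+o(\sqrt{\log n}).
\end{equation}

\textbf{Step 5: The probability of a single cluster.} Let $\cN_i$ be the event that no alarm with index at least $i$ occurs, and let $p_j=P(\tau>j)$. Then $\{\tau=j\}\cap\cC=\{\tau=j\}\cap\cN_{j+L}$. By \eqref{eq:covB} and \eqref{eq:disjoint}, the sum in \eqref{eq:almost} is at most
\[
\sum_{j\text{ good}}(p_{j-1}-p_j)P(\cN_{j+L})+o(1).
\]
For good $j$, a union bound and \eqref{eq:covA} give
\[
P(\cN)\ge P(\{\tau\ge j\}\cap\cN_{j+L})-1/L\ge p_{j-1}P(\cN_{j+L})-o(1).
\]
Moreover, $\sum_j(p_{j-1}-p_j)/p_{j-1}\le\log(1/p_n)\le K$. The sum in \eqref{eq:almost} is therefore at most $KP(\cN)+o(1)$. Dividing \eqref{eq:almost} by $P(\cN)$ completes the proof.
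\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:bounded}}

\begin{proof}
\textbf{Step 1: The true value.} We have $D^*\le e^M$ and $Ef(D^*)\ge f(1)=0$. Among densities bounded by $e^M$, the quantity $E[DB_T]$ is largest when $D=e^M$ on the upper tail of $B_T$. So $V\le\mu(M)\sqrt T$. The matching lower bound follows from \eqref{eq:step}, by letting $T\to\infty$ and then $h\uparrow M$.

\textbf{Step 2: From a feedback to alarms.} Suppose that $\log\nu/(T\log T)\to\infty$. Fix $K>M$ and $\delta\in(0,1)$, and consider a feedback with nonnegative penalized profit. By \eqref{eq:apriori}, for large $T$,
\begin{equation}\label{eq:tiny}
P(\ell_T>K)\le Q(\ell_T>K)\le C\sqrt T/\nu<n^{-3n}.
\end{equation}

Set $u_n=0$. Going backwards, let $u_{j-1}(S_{t_{j-1}})$ be the smallest $(1-n^{-3})$-quantile of the conditional law under $P$, given $S_{t_{j-1}}$, of $\ell_{t_j}-\ell_{t_{j-1}}+u_j(S_{t_j})$. The functions $u_j$ are finite and measurable, and $u_0$ is a constant. The variables
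\[
\zeta_j=\ell_{t_j}-\ell_{t_{j-1}}+u_j(S_{t_j})-u_{j-1}(S_{t_{j-1}})
\]
are $\cG_j$-measurable. They satisfy $\ell_T=u_0+\sum_j\zeta_j$ and
\[
P(\zeta_j>0\mid\cF_{t_{j-1}})\le n^{-3}\le P(\zeta_j\ge0\mid\cF_{t_{j-1}}).
\]
Hence $P(\ell_T\ge u_0)\ge n^{-3n}$, and \eqref{eq:tiny} gives $u_0\le K$.

Define the alarms $\cA_j=\{\bar\Phi(\Theta_j)>e^{\zeta_j\wedge0}\}$. Since $\bar\Phi(\Theta_j)$ is uniform on $(0,1)$,
\[
e^{u_0}P(\cN\mid B)=\exp\Big(u_0+\sum_j(\zeta_j\wedge0)\Big)\le e^{\ell_T}.
\]
Equality holds outside $\mathcal B=\bigcup_j\{\zeta_j>0\}$. By \eqref{eq:tiny}, $Q(\mathcal B)\le e^Kn^{-2}+n^{-3n}\le Cn^{-2}$. It follows that
\[
1-Cn^{-2}\le e^{u_0}P(\cN)\le1 .
\]
In particular, $P(\cN)\ge e^{-K'}$ for any fixed $K'>K$ and large $T$. Since $E_QB_T^2\le2T+4Th\le CT$, we also get
\[
g=E_QB_T\le e^{u_0}E[B_T\one_\cN]+E_Q[|B_T|\one_{\mathcal B}]\le\big(E[B_T\mid\cN]\big)_++C .
\]
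We apply Proposition~\ref{prop:alarm} with $K'$, and then let $K'\downarrow M$ and $\delta\downarrow0$. This gives
\[
\Vf_\nu\le(M+o(1))\sqrt{2\mem\log T}.
\]

\textbf{Step 3: Periodic audits attain the bound.} Now fix $0<K<K'<M$. Put $n=\lfloor T/(\log T)^2\rfloor$ and $t_j=jT/n$. The variables
\[
N_j=E[B_{t_j}\mid S_{t_j}]/\sqrt{\mem(t_j)}=:v_j\cdot S_{t_j},\qquad 1\le j\le n,
\]
are standard Gaussian, and $\Cov(B_T,N_j)=\sqrt{\mem(t_j)}$. By Lemma~\ref{lem:mix}, their mutual correlations are $O(T^{-10})$.

Choose $R$ with $\bar\Phi(R)=K/n$. Then $R\sim\sqrt{2\log T}$ and $n\varphi(R)\sim KR$. Let $\cN=\{N_j>-R\text{ for all }j\}$. Gaussian integration by parts gives
\[
E[B_T\one_\cN]=\sum_j\sqrt{\mem(t_j)}\,\varphi(R)\,P(N_i>-R\text{ for all }i\ne j\mid N_j=-R).
\]
The law of $(N_i)$ and each of these conditional laws have dimension at most $T$. Their means and covariances are within $O(T^{-9})$, entrywise, of those of a standard Gaussian vector. By Pinsker's inequality, they are uniformly within $o(1)$ of the standard Gaussian law in total variation. So $P(\cN)$ and all the conditional probabilities tend to $e^{-K}$. Lemma~\ref{lem:memory} then yields
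\begin{equation}\label{eq:audit}
E[B_T\mid\cN]\sim K\sqrt{2\mem\log T}.
\end{equation}

\textbf{Step 4: From audits to feedbacks.} Fix $T$ so large that $P(\cN)>e^{-K'}$. Let $\chi$ be a smooth bounded function with bounded derivatives, positive on $(-\infty,0)$ and zero on $[0,\infty)$. Let $\kappa_i$ be a smooth probability density supported in $[-1/i,0]$. Define
\[
\Lambda_i(t,s)=i\sum_j\kappa_i(t-t_j)\,\chi(v_j\cdot s+R),\qquad
F_i(t,s)=E\Big[e^{-\int_t^T\Lambda_i(u,S_u)du}\,\Big|\,S_t=s\Big].
\]
The flow of $S$ is affine in its starting point. So $F_i$ is $C^{1,2}$, is bounded away from zero, and has bounded first and second space derivatives. Thus $\phi_i=e_1\cdot\nabla_s\log F_i$ defines a feedback effort. By It\^o's formula, its likelihood ratio is
\[
e^{\ell_T}=e^{-\int_0^T\Lambda_i(t,S_t)dt}\big/F_i(0,0).
\]
By continuity of paths, the numerator converges boundedly and almost surely to $\one_\cN$ as $i\to\infty$. Hence $g\to E[B_T\mid\cN]$, and $\ell_T\le K'$ for large $i$. The bounded payment $c(\ell_T)\le c(K')$ meets the terminal condition exactly. Therefore $\Vf\ge E[B_T\mid\cN]-c(K')$.

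We now use \eqref{eq:audit} and let $K\uparrow M$. Since $\Vf\le\Vf_\infty\le\Vf_\nu$, the theorem follows.
\end{proof}

\subsection{Finite penalty weights}\label{app:weight}

\begin{proof}[Proof of Theorem~\ref{thm:weight}]
Put $\Lambda=\log(\nu/\sqrt T)$, so that $\Lambda\ge\frac12\log T$. The claimed equivalent is $M\sqrt{T/(2\Lambda)}$.

\textbf{Step 1: Lower bound.} Assume $\Lambda=o(T)$. Fix $0<K<K'<M$, and use the constant effort $\sigma/\sqrt T$ with $\sigma=K/\sqrt{2\Lambda}$. Taking $\ell'=\ell\wedge K'$ gives $c_\nu(\ell)\le c(K')+\nu k^2(\ell-K')_+^2$. By the Gaussian tail bound, for some $\varepsilon>0$,
\[
Ec_\nu(\sigma^2/2+\sigma N)\le c(K')+C\nu e^{-(1+\varepsilon)\Lambda}=c(K')+C\sqrt Te^{-\varepsilon\Lambda}=o(\sqrt{T/\Lambda}).
\]
We conclude by the penalized form of \eqref{eq:const}, letting $K\uparrow M$.

\textbf{Step 2: Upper bound.} Assume $\Lambda=o(\sqrt T)$. Suppose that, along a sequence $T\to\infty$, a feedback with nonnegative penalized profit has $g\ge(1+3\varepsilon)M\sqrt{T/(2\Lambda)}$. By \eqref{eq:apriori}, $h/g\to0$ and $g^2/h\ge T/(C\Lambda)$. In particular, $g^2/(h\Lambda)\to\infty$.

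Apply Lemma~\ref{lem:gauss} with $\sigma=(1+2\varepsilon)M/\sqrt{2\Lambda}$, $\Psi(\ell)=(\ell-M)_+^2$ and $x=(1+\varepsilon)M$. We obtain
\[
E_Q(\ell_T-M)_+^2\ge\exp\Big(-\Big[\frac{(1+\varepsilon)^2}{(1+2\varepsilon)^2}+o(1)\Big]\Lambda\Big).
\]
This contradicts the bound $Ce^{-\Lambda}$ in \eqref{eq:apriori}. Since the penalized profit is at most $g+C_0$, the proof is complete.
\end{proof}

\end{document}
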